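# A Short Proof of the Consistency and Bias Bound for the Direct Estimator of Eigenvalues of Large Dimensional Precision Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhou, Xie and Chen introduced an explicit estimator for the eigenvalues of a precision matrix when the dimension $N$ grows in proportion to the sample size $K$. Under a spectral separation condition, they showed that it is strongly consistent and has bias $O(1/K^2)$. We give a short proof of this theorem. The eigenvalues of the leading blocks of the sample covariance matrix form a triangular array with an elementary density. Up to a factor $K$, the estimation error is a directional derivative of the logarithm of this density. Two integrals on a half-line then control the bias and the size of the error. The argument shows that the bias is in fact exponentially small in $K$. One more integration by parts gives the central limit theorem (CLT) and explains the estimator of its covariance.

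**Index Terms**—Precision matrix, random matrix theory, G-estimation, Gelfand–Tsetlin pattern, integration by parts.

## I. Introduction

The precision matrix enters portfolio selection, adaptive filtering and radar detection, and it usually has to be estimated from data. When the sample size $K$ is comparable to the dimension $N$, inverting the eigenvalues of the sample covariance matrix (SCM) does not give consistent estimates. Random matrix theory (RMT) describes the distortion. The limiting spectrum of the SCM is given by the Marčenko–Pastur theorem [2], and its support was characterized by Silverstein and Choi [3]. Bai and Silverstein [4] determined how many sample eigenvalues lie on each side of a gap in this support.

Building on these results, Mestre [5], [6] constructed consistent estimators of the covariance eigenvalues by contour integration, and Yao *et al.* [7] found their fluctuations. Zhou, Xie and Chen [1] applied this method to the precision matrix. Their main result [1, Theorem 4] states that the resulting estimator is strongly consistent and has bias $O(K^{-2})$.

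Their proof is the only one known to us. It uses the exact separation theorem of [4], together with $O(K^{-2})$ estimates for the expected Stieltjes transform of the SCM and for its derivative. These estimates occupy six appendices. They rest on the Poincaré–Nash inequality and on a stability analysis in the style of [8], [9]. A lemma of Haagerup and Thorbjørnsen [10] is then used to reach the real axis.

We replace this analysis by a one-dimensional computation, based on two classical ideas. The first is integration by parts against a Wishart density, introduced in covariance estimation by Stein [11] and Haff [12]. The second is to record the eigenvalues of all leading blocks of a Hermitian matrix. The law of this array, called a Gelfand–Tsetlin pattern, was described by Baryshnikov [13]. Its exponentially weighted form appears in work on correlated Wishart matrices; see Dieker and Warren [14].

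The contribution of this paper has two parts. First, we observe that the estimator of [1] arises from translating one part of the array. This gives two inequalities that hold for every $K>N$, without any separation assumption. Second, we deduce [1, Theorem 4] from them, with an exponential bound on the bias. Besides the Wishart density, the deduction uses only Gaussian concentration and the qualitative separation theorem already used in [1]. The Stieltjes transform estimates of [1, Theorem 3] are not needed, and we do not reprove them. As a supplement, we recover [1, Theorems 5 and 6].

Section II fixes the model and collects the classical tools. Section III states the results, Section IV proves them, and Section V concludes.

## II. Notations, Assumptions and Useful Results

### A. Notations and Assumptions

*1) Notations:* Boldface letters denote vectors, matrices and arrays. We write $(\cdot)^H$ for the conjugate transpose, $E$ for expectation, $1_A$ for the indicator of a set $A$, and $\mathsf i$ for the imaginary unit. The Vandermonde product is $\Delta(\mathbf x)=\prod_{j<k}(x_j-x_k)$.

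*2) Assumptions:* The model is that of [1]. All parameters other than $L$ may depend on $K$.

- **(A1)** The $N\times N$ covariance matrix $\mathbf R$ has $L$ distinct eigenvalues $\lambda_1<\dots<\lambda_L$, with multiplicities $N_1,\dots,N_L$. They lie in a fixed interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$.
- **(A2)** As $K\to\infty$, we have $c_K=N/K\to c\in(0,1)$ and $N_i/K\to c_i>0$ for each $i$.
- **(A3)** The SCM is $\hat{\mathbf R}=\mathbf Y\mathbf Y^H$, where $\mathbf Y=K^{-1/2}\mathbf R^{1/2}\mathbf X$ and $\mathbf X\in\mathbb C^{N\times K}$ has independent $\mathcal{CN}(0,1)$ entries.
- **(A4)** For $1\le i<L$, let $\bar f_i$ be the critical point in $(\lambda_i,\lambda_{i+1})$ of
$$\Psi(f)=1-\frac cN\sum_{j=1}^LN_j\Big(\frac{\lambda_j}{\lambda_j-f}\Big)^2 .$$
Then $\liminf_{K\to\infty}\Psi(\bar f_i)>0$.

Assumption (A4) is Mestre's separation condition. As in [6], [7] and [1, Remark 5], it is uniform in $K$. The quantities to be estimated are the eigenvalues $\gamma_m=1/\lambda_m$ of $\mathbf R^{-1}$.

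By unitary invariance of $\mathbf X$, we may take
$$\mathbf R=\operatorname{diag}(\tau_1,\dots,\tau_N),\qquad \tau_1\ge\dots\ge\tau_N .$$
Let $s^{(t)}_1>\dots>s^{(t)}_t$ be the eigenvalues of the leading $t\times t$ block of $\hat{\mathbf R}$, and let $\mathbf s=(s_k^{(t)})_{1\le k\le t\le N}$. We abbreviate $s_k=s_k^{(N)}$ and put $s_{N+1}=\dots=s_K=0$. Finally, set
$$n_m=N_m+\dots+N_L,\qquad n_{L+1}=0,\qquad \mathcal I_m=\{n_{m+1}+1,\dots,n_m\}.$$
Thus $\tau_k=\lambda_m$ exactly when $k\in\mathcal I_m$.

### B. Useful Results in RMT

*1) Exact separation and concentration:* We quote two published results.

**Theorem 1** (Bai and Silverstein [4])**.** *Let $K\to\infty$ along a sequence of integers. Consider the SCM of $K$ independent $\mathcal{CN}(\mathbf 0,\mathbf T)$ vectors of dimension less than $K$. Let $\mathbf T$ have eigenvalues $\lambda_1,\dots,\lambda_L$ with multiplicities $t_1,\dots,t_L\ge0$. Suppose that $\lambda_i\to\ell_i\in(0,\infty)$ and $t_i/K\to\beta_i$, with $\sum_i\beta_i>0$. Let $f>0$ differ from every $\ell_i$ and satisfy*
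$$\sum_{i=1}^L\beta_i\Big(\frac{\ell_i}{\ell_i-f}\Big)^2<1. \tag{1}$$
*Then there are numbers $0<x<y$, depending only on $f$ and the limits $\ell_i,\beta_i$, with the following property. With probability tending to one, exactly $\sum_{i:\,\ell_i>f}t_i$ sample eigenvalues exceed $y$, and all the others are below $x$.*

This is [4, Theorem 1.2] for the interval $[x,y]=\psi([f-\varepsilon,f+\varepsilon])$, where $\varepsilon>0$ is small and $\psi(f)=f+\sum_i\beta_if\ell_i/(f-\ell_i)$. Indeed, (1) says that $\psi'(f)>0$, and it implies $\psi(f)>0$ by the Cauchy–Schwarz inequality. The finite-$K$ versions of $\psi$ and $\psi'$ converge uniformly near $f$. Hence the support hypothesis of that theorem follows from the criterion of [3], recalled in [4, Lemma 1.3].

**Theorem 2** (Gaussian concentration [15])**.** *Let $F$ be a real function of $\mathbf X$ that is $\Lambda$-Lipschitz in the Frobenius norm, and let $\mu$ be a median of $F$. Then $P(|F-\mu|\ge r)\le2e^{-r^2/\Lambda^2}$ for all $r>0$.*

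*2) The density of the array:* The next lemma follows from [13]. We include the standard Jacobian computation (compare [16]).

**Lemma 1.** *Let $K>N$, $T_0=0$ and $T_t=\sum_{k\le t}s_k^{(t)}$. The array $\mathbf s$ has density proportional to*
$$\prod_{k=1}^N\prod_{i=k+1}^K(s_k-s_i)\,\exp\Big(-K\sum_{t=1}^N\frac{T_t-T_{t-1}}{\tau_t}\Big) \tag{2}$$
*on the cone*
$$s_k^{(t+1)}>s_k^{(t)}>s_{k+1}^{(t+1)}\quad(1\le k\le t<N),\qquad s_N>0. \tag{3}$$

*Proof.* On positive definite matrices $\mathbf S$, the complex Wishart density [17] of $\hat{\mathbf R}$ is proportional to
$$(\det\mathbf S)^{K-N}\exp\Big(-K\sum_t\mathbf S_{tt}/\tau_t\Big).$$
Since $\mathbf S_{tt}=T_t-T_{t-1}$, this is a function of the array. It remains to show that Lebesgue measure on Hermitian matrices induces a constant multiple of $\Delta(s_1,\dots,s_N)\,d\mathbf s$ on interlacing arrays.

Fix the block of order $t-1$, with eigenvalues $y_1>\dots>y_{t-1}$. Write the next column in its eigenbasis, and let $w_1,\dots,w_{t-1}$ be the squared moduli of the coordinates. Lebesgue measure on the new entries induces a constant multiple of $d\mathbf S_{tt}\,d\mathbf w$. The block of order $t$ has characteristic polynomial
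$$Q(z)=\prod_{j=1}^t(z-x_j)=\Big(z-\mathbf S_{tt}-\sum_k\frac{w_k}{z-y_k}\Big)\prod_k(z-y_k).$$
Therefore
$$\mathbf S_{tt}=\sum_jx_j-\sum_ky_k,\qquad w_k=-\frac{Q(y_k)}{\prod_{l\ne k}(y_k-y_l)} .$$
All $w_k$ are positive exactly when $\mathbf x$ and $\mathbf y$ strictly interlace.

The map from $\mathbf x$ to the coefficients of $Q$ has Jacobian $\pm\Delta(\mathbf x)$. The affine map from these coefficients to $(\mathbf S_{tt},\mathbf w)$ has determinant $\pm\Delta(\mathbf y)/\Delta(\mathbf y)^2$. Thus $d\mathbf S_{tt}\,d\mathbf w=\Delta(\mathbf x)\Delta(\mathbf y)^{-1}d\mathbf x$, and the product over $t$ telescopes. ∎

## III. Main Results

### A. Two Finite-Sample Inequalities

For $0\le n\le N$, define
$$\Phi_n=\sum_{k=1}^n\sum_{i=n+1}^K\frac1{s_k-s_i},\qquad a_n=K\sum_{k=1}^n\frac1{\tau_k}.$$
We also define the gaps
$$g_n=\min_{n\le t<N}\big(s_n^{(t)}-s_{n+1}^{(t+1)}\big)\quad(1\le n<N),\qquad g_N=s_N .$$
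The following theorem says that $\Phi_n$ estimates $a_n$ well unless $g_n$ is very small.

**Theorem 3.** *Assume (A3), with $K>N$ and any positive definite $\mathbf R$. For $1\le n\le N$,*
$$0\le a_n-E\Phi_n\le2a_n\,Ee^{-a_ng_n}, \tag{4}$$
$$E\big[g_n(\Phi_n-a_n)^2\big]\le a_n. \tag{5}$$

*Proof.* See Section IV-A. ∎

### B. The Estimator and Its Asymptotic Behavior

*1) First-order behavior:* Let $\hat\rho_1>\dots>\hat\rho_N$ be the eigenvalues of $\hat{\mathbf R}^{-1}$, and let $\mathcal N_m=\{\sum_{i<m}N_i+1,\dots,\sum_{i\le m}N_i\}$. The estimator of [1] is
$$\breve\gamma_m=\frac1{N_m}\sum_{k\in\mathcal N_m}\hat\rho_k\Big(1-c_K-\frac{c_K}N\sum_{i\le N,\ i\ne k}\frac{\hat\rho_i}{\hat\rho_k-\hat\rho_i}\Big). \tag{6}$$

**Theorem 4.** *Assume (A1)–(A4). For every $1\le m\le L$,*
$$|\breve\gamma_m-\gamma_m|\xrightarrow{a.s.}0 .$$
*Moreover, $\breve\gamma_m$ is integrable, and there is a constant $\theta>0$ such that*
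$$|E\breve\gamma_m-\gamma_m|=O(e^{-\theta K}).$$
*In particular, the bias is $O(K^{-2})$.*

*Proof.* See Section IV-B. ∎

*Remark 1:* For a given $m$, the proof uses (A4) only at $\bar f_{m-1}$ and $\bar f_m$, whichever of them exist. The other clusters need not be separated from one another.

*2) Second-order behavior:* Nothing in this part is needed for Theorem 4. So that a limiting covariance exists, suppose that $\lambda_i\to\ell_i$ for each $i$, as is the case when the $\lambda_i$ are fixed.

By [2], the empirical distribution of $s_1,\dots,s_K$ almost surely converges weakly to a probability measure $\nu$. Its Stieltjes transform $b(z)=\int(x-z)^{-1}\nu(dx)$ satisfies
$$z=-\frac1{b(z)}+\sum_i\frac{c_i\ell_i}{1+\ell_ib(z)},$$
so $b$ is injective off the support of $\nu$. Under (A4), this support consists of $\mathcal S_0=\{0\}$ and $L$ disjoint compact intervals $\mathcal S_1<\dots<\mathcal S_L$ in $(0,\infty)$; see [5].

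Let $\Gamma_m$ and $\Gamma_l'$ be disjoint, positively oriented simple contours that avoid the support and enclose only its components $\mathcal S_m$ and $\mathcal S_l$, respectively. Define
$$\mathbf\Theta_{ml}=-\frac1{4\pi^2c_mc_l}\oint_{\Gamma_l'}\oint_{\Gamma_m}b(z_1)b(z_2)\Big[\frac{b'(z_1)b'(z_2)}{(b(z_1)-b(z_2))^2}-\frac1{(z_1-z_2)^2}\Big]dz_1\,dz_2, \tag{7}$$
$$\hat{\mathbf\Theta}_{ml}=\frac1{N_mN_l}\sum_{k\in\mathcal I_m}\ \sum_{i\le K,\ i\notin\mathcal I_m}\frac{1_{\mathcal I_l}(k)-1_{\mathcal I_l}(i)}{(s_k-s_i)^2}. \tag{8}$$
These are the matrices of [1, Theorems 5 and 6], after the substitutions $z_j\mapsto1/z_j$ and $\hat\rho_k=1/s_{N+1-k}$.

**Theorem 5.** *Assume (A1)–(A4), and let the $\lambda_i$ converge. Then $\hat{\mathbf\Theta}\to\mathbf\Theta$ almost surely. The vector $\big(K(\breve\gamma_m-\gamma_m)\big)_{m\le L}$ converges in distribution to a centered real Gaussian vector with covariance $\mathbf\Theta$.*

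*Proof.* See Section IV-C. ∎

## IV. Proofs of Theorems 3–5

### A. Proof of Theorem 3

Fix $n$, and write $a$, $g$, $\Phi$ for $a_n$, $g_n$, $\Phi_n$. Let $\mathbf v_n$ be the array whose entry in position $(k,t)$ is $1$ if $k\le n$ and $0$ otherwise. Replacing $\mathbf s$ by $\mathbf s+r\mathbf v_n$ has three effects.

- It adds $r$ to $g$. The only inequalities in (3) that are affected are those which together say that $g>0$.
- It adds $r$ to the factors $s_k-s_i$ of (2) with $k\le n<i$, and leaves the other factors of the product unchanged.
- It adds $r\min(t,n)$ to $T_t$. Hence it multiplies the exponential in (2) by $e^{-ar}$.

Condition on the line through $\mathbf s$ in the direction $\mathbf v_n$, that is, on the projection of $\mathbf s$ onto $\mathbf v_n^\perp$. This line meets the cone (3) in a half-line, parametrized by the value $u\in(0,\infty)$ of $g$. By Lemma 1 and Fubini's theorem, the conditional density of $g$ is
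$$q(u)=Ce^{-au}\prod_{k\le n<i\le K}(u+d_{ki}),\qquad u>0. \tag{9}$$
Here $C$ and $d_{ki}=s_k-s_i-g$ are constant on the line. We have $d_{ki}\ge0$, because $u+d_{ki}=s_k-s_i$ is positive for all $u>0$. On the line, $\Phi$ equals $\Phi(u)=\sum(u+d_{ki})^{-1}$, so
$$q'=(\Phi-a)\,q. \tag{10}$$

Integrating (10) gives
$$a-\int_0^\infty\Phi q\,du=q(0).$$
The product in (9) is nondecreasing in $u$. Hence $q(u)\ge q(0)e^{-au}$, and therefore
$$0\le q(0)\le2a\int_0^\infty e^{-au}q(u)\,du .$$
Averaging over the line proves (4). In particular, the positive variable $\Phi$ is integrable.

Next, $q$ is a polynomial times $e^{-au}$, so $uq'(u)$ vanishes at $0$ and at $\infty$. Using (10) twice,
$$0=\int_0^\infty(uq')'\,du=\int_0^\infty\big[(u\Phi)'-a+u(\Phi-a)^2\big]q\,du .$$
The function $u\Phi(u)=\sum u/(u+d_{ki})$ is nondecreasing. Thus $\int_0^\infty u(\Phi-a)^2q\,du\le a$, and averaging over the line proves (5). ∎

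### B. Proof of Theorem 4

We first check that the relevant gaps stay open. The reason is that deleting rows of $\mathbf Y$ can only improve the separation condition.

**Lemma 2.** *Under (A1)–(A4), there are $\delta,\theta_0>0$ such that $P(g_{n_m}<\delta)\le e^{-\theta_0K}$ for $1\le m\le L$ and all large $K$.*

*Proof.* Let $\mu_k^{(t)}$ be a median of $(s_k^{(t)})^{1/2}$. Take first $n=n_m$ with $m\ge2$. We claim that
$$\liminf_{K\to\infty}\ \min_{n\le t<N}\big(\mu_n^{(t)}-\mu_{n+1}^{(t+1)}\big)>0. \tag{11}$$
Let $t=t(K)$ attain the minimum, and let $t_i\le N_i$ be the multiplicity of $\lambda_i$ among $\tau_1,\dots,\tau_t$. Pass to a subsequence that realizes the lower limit and along which
$$\lambda_i\to\ell_i,\qquad t_i/K\to\beta_i\le c_i,\qquad \bar f_{m-1}\to f .$$
By (A4), $f$ differs from every $\ell_i$, and $\sum_ic_i\ell_i^2/(\ell_i-f)^2<1$. Hence (1) holds. Also $\beta_L=c_L>0$.

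The leading blocks of orders $t$ and $t+1$ are SCMs with these same limiting parameters. Each has exactly $n$ population eigenvalues above $f$. By Theorem 1, with probability tending to one,
$$s_n^{(t)}>y>x>s_{n+1}^{(t+1)} .$$
The lower limit in (11) is therefore at least $\sqrt y-\sqrt x$, which proves the claim.

Choose $\eta>0$ such that the minimum in (11) is at least $3\eta$ for large $K$. Each $(s_k^{(t)})^{1/2}$ is a singular value of the first $t$ rows of $\mathbf Y$, so it is a $\sqrt{\lambda_{\max}/K}$-Lipschitz function of $\mathbf X$. By Theorem 2, outside an event of probability at most $4Ne^{-K\eta^2/\lambda_{\max}}$, all singular values whose medians occur in (11) are within $\eta$ of these medians. In that case
$$(s_n^{(t)})^{1/2}-(s_{n+1}^{(t+1)})^{1/2}\ge\eta\qquad(n\le t<N),$$
which implies $g_n\ge\eta^2$.

For $m=1$ we have $g_{n_1}=s_N$. Since $c<1$, condition (1) holds with $\beta_i=c_i$ and a sufficiently small $f\in(0,\lambda_{\min})$. Theorem 1, applied along subsequences to $\hat{\mathbf R}$ itself, gives $\liminf\mu_N^{(N)}>0$. Theorem 2 finishes the argument as before. ∎

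We now rewrite the estimator. In (6), substitute $\hat\rho_k=1/s_{N+1-k}$ and use the identity
$$-\frac{\hat\rho_k\hat\rho_i}{\hat\rho_k-\hat\rho_i}=\frac1{\hat\rho_k^{-1}-\hat\rho_i^{-1}} .$$
The term $1-c_K$ accounts for the $K-N$ values $s_i=0$, and the terms with both indices in $\mathcal I_m$ cancel in pairs. Thus
$$KN_m\breve\gamma_m=\sum_{k\in\mathcal I_m}\ \sum_{i\le K,\ i\notin\mathcal I_m}\frac1{s_k-s_i}=\Phi_{n_m}-\Phi_{n_{m+1}}. \tag{12}$$
In particular, $\breve\gamma_m$ is integrable. Since $KN_m\gamma_m=a_{n_m}-a_{n_{m+1}}$, we obtain
$$\breve\gamma_m-\gamma_m=\frac{(\Phi_{n_m}-a_{n_m})-(\Phi_{n_{m+1}}-a_{n_{m+1}})}{KN_m}. \tag{13}$$
Here $\Phi_0=a_0=0$ and $KN_m\sim c_mK^2$.

Let $n\in\{n_1,\dots,n_L\}$, and note that $K/\lambda_{\max}\le a_n\le K^2/\lambda_{\min}$. By (4) and Lemma 2,
$$|E\Phi_n-a_n|\le2a_n\big(e^{-\theta_0K}+e^{-\delta a_n}\big).$$
The right side is exponentially small in $K$, so (13) gives the bias bound.

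By (5), Lemma 2 and Markov's inequality, for every $\varepsilon>0$,
$$P\big(|\Phi_n-a_n|>\varepsilon K^2\big)\le e^{-\theta_0K}+\frac{a_n}{\delta\varepsilon^2K^4}=O(K^{-2}).$$
These probabilities are summable. The Borel–Cantelli lemma and (13) give the almost sure convergence. ∎

### C. Proof of Theorem 5

*1) Evaluation of $\mathbf\Theta$:* The first term in the brackets of (7) contributes zero. Indeed,
$$\oint_{\Gamma_m}\frac{b(z_1)b'(z_1)}{(b(z_1)-b(z_2))^2}\,dz_1$$
is $2\pi\mathsf i$ times the winding number of $b(\Gamma_m)$ about $b(z_2)$. Since $b$ is injective, this number is constant for $z_2\in\Gamma_l'$. The remaining integral $\oint bb'\,dz_2$ vanishes.

For the second term, symmetry allows us to assume that $\Gamma_l'$ lies outside $\Gamma_m$. Insert the definition of $b$ and integrate over $z_1$ by residues. This gives
$$c_mc_l\mathbf\Theta_{ml}=\int_{\mathcal S_m}\!\int\Big[\frac1{2\pi\mathsf i}\oint_{\Gamma_l'}\frac{dz}{(x-z)^2(y-z)}\Big]\nu(dy)\,\nu(dx).$$
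For $x\ne y$, the residues at $x$ and $y$ are $(x-y)^{-2}$ and $-(x-y)^{-2}$. For $x=y$, the contour integral is zero. Hence
$$\mathbf\Theta_{ml}=\frac1{c_mc_l}\int_{\mathcal S_m}\int_{\mathbb R\setminus\mathcal S_m}\frac{1_{\mathcal S_l}(x)-1_{\mathcal S_l}(y)}{(x-y)^2}\,\nu(dy)\,\nu(dx). \tag{14}$$

*2) Convergence of $\hat{\mathbf\Theta}$:* Put $\mathcal I_0=\{N+1,\dots,K\}$. We have $s_n-s_{n+1}\ge g_n$ by interlacing. By Lemma 2 and the Borel–Cantelli lemma, the $L+1$ groups $\{s_k:k\in\mathcal I_m\}$ are almost surely at least $\delta$ apart for all large $K$.

Give each $s_k$ mass $1/K$. The groups occupy consecutive ranges of quantiles, so their measures converge weakly to the corresponding quantile pieces of $\nu$. These $L+1$ pieces are nonzero, sum to $\nu$, and have ordered supports at least $\delta$ apart. They must therefore be the restrictions of $\nu$ to $\mathcal S_0,\dots,\mathcal S_L$.

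In both (8) and (14), we may thus replace the kernel $(x-y)^{-2}$ by the bounded continuous kernel $\max(|x-y|,\delta)^{-2}$. Weak convergence then gives $\hat{\mathbf\Theta}\to\mathbf\Theta$ almost surely.

*3) Gaussianity:* We use the characteristic function form of Stein's method, due to Tikhomirov [18]. Let $\partial_n$ denote differentiation along $\mathbf v_n$, with $\partial_0=0$. Put
$$D_m=\frac{\partial_{n_m}-\partial_{n_{m+1}}}{N_m},\qquad W_m=K(\breve\gamma_m-\gamma_m).$$
Since $D_ls_k=1_{\mathcal I_l}(k)/N_l$, differentiating (12) gives
$$D_lW_m=-\hat{\mathbf\Theta}_{ml}. \tag{15}$$
Fix $\boldsymbol\alpha\in\mathbb R^L$, and set $D=\sum_m\alpha_mD_m$, $W=\sum_m\alpha_mW_m$ and $V=\boldsymbol\alpha^T\mathbf\Theta\boldsymbol\alpha$.

Take a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\delta/2]$ and $1$ on $[\delta,\infty)$. Let $\chi=\prod_{m=1}^L\chi_0(g_{n_m})$. This cutoff has three properties.

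- By Lemma 2, $P(\chi=1)\to1$.
- Since $\partial_{n_m}g_{n_l}$ is $1$ for $m=l$ and $0$ otherwise, $|D\chi|=O(1/K)$ uniformly.
- On the support of $\chi$, the groups are at least $\delta/2$ apart. There $W$ is bounded for each $K$, and $\hat{\mathbf\Theta}$ is bounded uniformly in $K$.

For real $r$, let $h=\chi e^{\mathsf irW}$ and $\varphi(r)=Eh$. For $n=n_m$, the function $h$ vanishes near the endpoint of each half-line of Section IV-A. Integration by parts with (10) therefore gives $E[(\Phi_n-a_n)h]=-E[\partial_nh]$. By (13), $E[Wh]=-E[Dh]$.

Using (15), part 2) and bounded convergence, we obtain
$$\varphi'(r)=\mathsf iE[Wh]=-rE\big[h\,\boldsymbol\alpha^T\hat{\mathbf\Theta}\boldsymbol\alpha\big]+O(1/K)=-rV\varphi(r)+o(1),$$
uniformly for $r$ in bounded sets. Multiply by $e^{Vr^2/2}$ and integrate. Since $\varphi(0)\to1$, it follows that $\varphi(r)\to e^{-Vr^2/2}$. As $P(\chi=1)\to1$, the characteristic function $Ee^{\mathsf irW}$ has the same limit. Lévy's continuity theorem and the Cramér–Wold device complete the proof. ∎

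## V. Conclusion

The error of the estimator of Zhou, Xie and Chen is, up to a factor $K$, a logarithmic derivative of the density of the Gelfand–Tsetlin pattern of the SCM. Its bias consists only of boundary terms, which arise where two parts of the pattern touch. Under spectral separation, these terms are exponentially small. Differentiating a second time gives consistency, and it also produces the covariance estimator in the CLT.

The density (2) is specific to complex Gaussian data, which is the setting of (A3). The argument does not cover real or non-Gaussian observations.
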